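# A SHORT PROOF OF THE BENAÏM–HIRSCH THEOREM ON COOPERATIVE STOCHASTIC APPROXIMATION

Claude

*Autonomous unpublished manuscript*

Benaïm and Hirsch proved that, as the step size vanishes, the invariant measures of a stochastic approximation algorithm with cooperative irreducible mean field concentrate on stable equilibria. We derive this theorem from two elementary facts. A recurrent point that is not a stable equilibrium is the vertex of a trapping orthant, and the support of a limiting measure avoids the boundary of every trap. Strong monotonicity of the flow is the only result borrowed from the theory of monotone systems.

*AMS subject classifications.* Primary 62L20; secondary 37C65, 60F10.

*Key words and phrases.* Stochastic approximation, cooperative systems, invariant measures, large deviations.

## 0. Introduction.

For small $\varepsilon>0$, a recursion

$$X^\varepsilon_{n+1}-X^\varepsilon_n=\varepsilon f(X^\varepsilon_n,\xi_{n+1})$$

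driven by a suitable noise $\{\xi_n\}$ follows, over bounded time intervals, the solutions of an averaged equation $dx/dt=F(x)$. Its long-run behavior also depends on which invariant sets of $F$ withstand the noise. Benaïm and Hirsch [(1999), Theorem 1.5] showed that when $F$ is cooperative and irreducible, only stable equilibria do.

Their proof treats each component of the support of a limiting measure as an attractor-free set. It invokes the classification of such sets by Hirsch (1999), which rests on the generic convergence theorem of Smith and Thieme (1991) and on the invariant arcs of Mierczyński (1994). Attractors are then built using the limit set dichotomy and invariant manifolds. Finally, two kinds of control paths are constructed and an induced Markov chain is estimated. Jiang, Sheng and Wang (2025) prove the analogous theorem for diffusions by means of quasipotentials. They too use Hirsch's classification, the limit set dichotomy and Mierczyński's manifolds (see their Lemma 4.1 and Proposition 4.2).

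The proof given here needs none of this structure theory and no stopping times. It examines the support one point at a time. If $x$ is recurrent and is not a stable equilibrium, a direct comparison of orbits shows that one of the two open orthants at $x$ is a trap. Leaving a trap has a fixed positive cost, while entering it from its boundary is arbitrarily cheap. A stationary process enters a set as often as it leaves, so $x$ cannot belong to the support. The comparison of entrance and exit costs comes from Freidlin and Wentzell (1984) and also underlies the earlier proofs. Other debts are noted where they occur.

The theorem is stated in Section 1. Section 2, which the proof does not use, explains two necessary corrections to the printed formulation. Section 3 contains the dynamical arguments, and Section 4 completes the proof.

TERMINOLOGY. For $x,y\in\mathbf R^m$, we write $x\le y$ if $x_i\le y_i$ for all $i$, $x<y$ if in addition $x\neq y$, and $x\ll y$ if $x_i<y_i$ for all $i$. An inequality involving a set applies to each of its points. Suprema and infima are taken coordinatewise. A *simply ordered arc* is a homeomorphic image of $[0,1]$ in which any two points are comparable.

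We use the maximum norm and put $u=(1,\dots,1)$. Balls are closed, so the ball of radius $r$ about $x$ is $\{y: x-ru\le y\le x+ru\}$.

## 1. Hypotheses and main result.

HYPOTHESIS 1.1. *For each $\varepsilon>0$ we have $X_n^\varepsilon=\Pi(Z^\varepsilon_n)$, where $\{Z^\varepsilon_n\}$ is a Markov chain on a metric space $M$ and $\Pi: M\to\mathbf R^m$ is Borel.*

We write $\mathbf P_z$ for the law of the chain started at $z$, and $\overline X^\varepsilon$ for the piecewise linear path with $\overline X^\varepsilon(n\varepsilon)=X^\varepsilon_n$.

HYPOTHESIS 1.2. *$F$ is a $C^1$ vector field on $\mathbf R^m$ with flow $\{\Phi_t\}_{t\in\mathbf R}$. Every matrix $DF(x)$ is irreducible and has nonnegative off-diagonal entries. There is a compact invariant set $\Lambda$ such that $\operatorname{dist}(\Phi_t(x),\Lambda)\to0$ as $t\to\infty$, uniformly on compact sets.*

The process and the flow are linked by two measurable functions $L^\pm:\mathbf R^m\times\mathbf R^m\to[0,\infty]$ that vanish at $(x,v)$ exactly when $v=F(x)$. Give $C_T=C([0,T],\mathbf R^m)$ the uniform norm. For $h\in C_T$ put

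$$\mathscr L^\pm_{x,T}(h)=\int_0^T L^\pm(h(t),h'(t))\,dt$$

if $h$ is absolutely continuous and starts at $x$, and $\mathscr L^\pm_{x,T}(h)=\infty$ otherwise. The infimum over a set $\mathscr A$ of paths is written $\mathscr L^\pm_{x,T}(\mathscr A)$.

HYPOTHESIS 1.3.

(i) *There are a neighborhood $U$ of $\Lambda$ and constants $r_0,C>0$ such that $L^-(x,F(x)+v)\le C$ whenever $x\in U$ and $\|v\|\le r_0$.*

(ii) *The sets $\{h\in C_T:\mathscr L^+_{x,T}(h)\le s\}$ are compact for all $x$, $T>0$ and $s<\infty$.*

(iii) *For every $T>0$, Borel set $\mathscr A\subset C_T$ and nonempty compact set $K\subset\mathbf R^m$, there are $a,b\in K$ such that*

$$\liminf_{\varepsilon\to0}\ \varepsilon\log\inf_{\Pi(z)\in K}\mathbf P_z(\overline X^\varepsilon\in\mathscr A)\ge-\mathscr L^-_{a,T}(\operatorname{int}\mathscr A),\tag{1}$$

$$\limsup_{\varepsilon\to0}\ \varepsilon\log\sup_{\Pi(z)\in K}\mathbf P_z(\overline X^\varepsilon\in\mathscr A)\le-\mathscr L^+_{b,T}(\operatorname{clos}\mathscr A).\tag{2}$$

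*Main result.* Let $\mathscr E$ be the set of zeros of $F$. An equilibrium $p$ is *stable* if every neighborhood of $p$ contains the forward orbits of all points close enough to $p$. It is *asymptotically stable* if $\Phi_t\to p$ uniformly on some neighborhood of $p$. The stable equilibria form the set $\mathscr E_{\rm stab}$.

THEOREM 1.4 (Benaïm and Hirsch). *Assume Hypotheses 1.1–1.3. For $\varepsilon$ in a sequence tending to $0$, let $\nu^\varepsilon$ be an invariant probability measure of $\{Z_n^\varepsilon\}$, and suppose that $\mu^\varepsilon=\nu^\varepsilon\circ\Pi^{-1}$ converges weakly to a probability measure $\mu$. Let $H$ be a connected component of $\operatorname{supp}\mu$.*

(i) *$H$ consists of stable equilibria, and is either a point or a simply ordered arc. In particular, it is a point if $\mathscr E_{\rm stab}$ is finite.*

(ii) *If $\mathscr E$ is finite or $F$ is real analytic, then $H$ is a single asymptotically stable equilibrium.*

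*Classical tools.* Besides the inverse and implicit function theorems, the proof uses the following four facts.

1. *Strong monotonicity* [Hirsch (1985); Smith (1995), Chapter 4]. Under Hypothesis 1.2, $x<y$ implies $\Phi_t(x)\ll\Phi_t(y)$ for all $t>0$.
2. *Poincaré recurrence.* For a flow on $\mathbf R^m$ preserving a Borel probability measure, almost every $x$ is *recurrent*, that is, belongs to its limit set $\omega(x)$.
3. *Perron–Frobenius.* Let $D$ be irreducible with nonnegative off-diagonal entries, and let $s(D)$ be the largest real part of its eigenvalues. Then $s(D)$ is a simple eigenvalue with an eigenvector $v\gg0$, and every nonnegative eigenvector of $D$ is a multiple of $v$.
4. *Linearization.* If $p$ is a stable equilibrium, then $s(DF(p))\le0$.

## 2. Discussion of hypotheses.

Hypotheses 1.3(i) and (ii) ask less than their counterparts in Benaïm and Hirsch (1999). There $L^-(x,F(x)+v)$ must be $O(\|v\|^\rho)$ with $\rho>1$, and $\mathscr L^-$ must also have compact sublevel sets. Their tightness assumption ensures that limits $\mu$ exist and is not otherwise needed.

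In two places we have followed their proof rather than their printed statement. First, their lower bound is printed with a supremum over initial states, but their Lemma 4.4 applies it uniformly in $z$, as in (1). Second, their Theorem 1.5 asserts asymptotic stability when $\mathscr E_{\rm stab}$ is finite, while its proof and their Remark 1.7 assume that $\mathscr E$ is finite. Both printed versions are false, as we now show.

Take $m=1$, so that cooperativity and irreducibility are vacuous. Suppose that $F'(x)$ and $F(x)+x$ are bounded. For $\varepsilon\le1$ consider

$$X^\varepsilon_{n+1}=X^\varepsilon_n+\varepsilon\big(F(X_n^\varepsilon)+\xi_{n+1}\big),$$

where the $\xi_n$ are independent standard Gaussian variables. Hypothesis 1.3 holds with $L^\pm(x,v)=(v-F(x))^2/2$. Indeed, Mogulskii's theorem, Gronwall's inequality and contraction give the large deviation principle along every convergent family of initial states, and compactness of $K$ then gives (1) and (2) [see Dembo and Zeitouni (1998), Sections 4.2 and 5.1, and the proof of Corollary 5.6.15]. By convexity,

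$$\mathbf E_x\big[(X_1^\varepsilon)^2\big]\le(1-\varepsilon)x^2+\varepsilon C_1\tag{3}$$

for a constant $C_1\ge1$. So invariant measures exist, have second moments at most $C_1$, and form a tight family.

EXAMPLE 2.1. Let $F(x)=2\tanh x-x$, and modify the chain by making the state $\varepsilon$ absorbing. Inequality (3) persists. From any other state the chain almost surely never visits $\varepsilon$, so (1) holds with a supremum in place of the infimum.

The bound (2) could be affected only if, for arbitrarily small $\varepsilon$, the point $\varepsilon$ lies in $K$ and the constant path $\varepsilon$ lies in $\mathscr A$. In that case (2) holds with $b=0$, its right side being zero. Yet the invariant measures $\delta_\varepsilon$ converge to the point mass at the unstable equilibrium $0$.

EXAMPLE 2.2. Use the unmodified chain with $F(0)=0$ and

$$F(x)=-\frac{x^3\cos^2(1/x)}{1+x^2},\qquad x\ne0.$$

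Since $xF(x)\le0$, the origin is stable, and the other equilibria, being isolated, are unstable. Thus $\mathscr E_{\rm stab}=\{0\}$, and $\mu=\delta_0$ by Theorem 1.4(i). But $0$ is a limit of other equilibria, so it is not asymptotically stable.

## 3. Limiting measures and traps.

The assumptions of Theorem 1.4 are in force from now on. We write $\mathbf P$ for the law of the stationary chain with initial distribution $\nu^\varepsilon$.

*Limiting measures.* The first two statements are standard [compare Kifer (1988) and Benaïm (1998)].

LEMMA 3.1. *Given a compact set $K$ and $T,\delta>0$, there is $c>0$ such that, for all small $\varepsilon$ and all $z\in\Pi^{-1}(K)$,*

$$\mathbf P_z\Big(\sup_{0\le t\le T}\|\overline X^\varepsilon(t)-\Phi_t(X^\varepsilon_0)\|\ge\delta\Big)\le e^{-c/\varepsilon}.$$

PROOF. Apply (2) to the closed set $\mathscr A=\{h:\sup_{t\le T}\|h(t)-\Phi_t(h(0))\|\ge\delta\}$. If $\mathscr L^+_{b,T}(\mathscr A)$ were zero, the nested nonempty compact sets $\mathscr A\cap\{\mathscr L^+_{b,T}\le s\}$, $s>0$, would have a common element. That path would solve $h'=F(h)$, which no member of $\mathscr A$ does. So we may take $0<c<\mathscr L^+_{b,T}(\mathscr A)$. □

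PROPOSITION 3.2. *The support of $\mu$ is a compact invariant subset of $\Lambda$ in which recurrent points are dense.*

PROOF. Fix $t>0$ and let $n=\lceil t/\varepsilon\rceil$. The convergent sequence $\{\mu^\varepsilon\}$ is tight and $n\varepsilon\to t$, so Lemma 3.1 gives $X_n^\varepsilon-\Phi_t(X_0^\varepsilon)\to0$ in probability under $\mathbf P$. The laws of the two terms tend to $\mu$ and $\mu\circ\Phi_t^{-1}$, which therefore coincide. Hence $\mu$ and its support are invariant. Recurrent points are dense in the support by Poincaré's theorem, and they all lie in $\Lambda$. □

*Traps.* Call an open set $W\subset\mathbf R^m$ a *trap* if it has a compact subset $Q$ such that every compact $K\subset W$ satisfies $\Phi_t(K)\subset Q$ for all large $t$.

The next proposition takes the place of Corollary 3.4 and Proposition 3.5 of Benaïm and Hirsch (1999). As in that corollary, we use the supremum of an invariant set. The device of maximizing a time shift is adapted from the classical proof of the limit set dichotomy [Hirsch (1988); Smith (1995), Chapter 1].

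PROPOSITION 3.3. *If $x$ is recurrent and is not a stable equilibrium, then $\{y:y\gg x\}$ or $\{y:y\ll x\}$ is a trap.*

PROOF. We first show that, after reversing the order if necessary,

$$\text{there is }a\gg x\text{ such that every }y\gg x\text{ satisfies }\Phi_t(y)\gg a\text{ for some }t>0.\tag{4}$$

*Case 1: $x$ is an unstable equilibrium.* For some $r>0$, there are orbits starting arbitrarily near $x$ that leave the ball of radius $r$ about $x$. By monotonicity, for each $\delta\in(0,r)$ the forward orbit of $x+\delta u$ or of $x-\delta u$ leaves this ball. We may assume that the first alternative holds for arbitrarily small $\delta$.

The orbits of these points $x+\delta u$ stay above $x$, so they meet the compact set $\Sigma=\{q\ge x:\|q-x\|=r\}$. Strong monotonicity gives $\Phi_1(\Sigma)\gg x$, and we choose $a$ with $x\ll a\ll\Phi_1(\Sigma)$. Every $y\gg x$ lies above one of these points $x+\delta u$, and (4) follows.

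*Case 2: $F(x)\ne0$.* Write $x_s=\Phi_s(x)$. Fix $y\gg x$, let $Y$ be the closure of its forward orbit, and put

$$Y_\sigma=\{q\in Y: q\ge x_s\text{ for }0\le s\le\sigma\}.$$

These sets are compact, decrease as $\sigma$ grows, and contain $y$ for small $\sigma>0$. We claim that none is empty. Otherwise, by compactness, there is a largest $\sigma>0$ with $Y_\sigma\neq\varnothing$. Take $q\in Y_\sigma$.

Suppose $q=x_\sigma$. Differentiating from the left gives $F(x_\sigma)\ge0$. For $t\ge0$ the monotone map $\Phi_t$ has a nonnegative Jacobian matrix, so $F(x_{\sigma+t})=D\Phi_t(x_\sigma)F(x_\sigma)\ge0$. The bounded forward orbit of $x$ then converges to an equilibrium. This is impossible, since $x\in\omega(x)$ and $F(x)\ne0$.

Hence $q>x_\sigma$, and so $\Phi_1(q)\gg x_{1+\sigma}$. There is therefore $\sigma'>\sigma$ such that $\Phi_1(q)\ge x_{1+s}$ for $0\le s\le\sigma'$. By monotonicity,

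$$\Phi_t(q)\ge\Phi_s(x_t)\qquad\text{for }t\ge1,\ 0\le s\le\sigma'.$$

Let $t\to\infty$ along a sequence for which $x_t\to x$ and $\Phi_t(q)$ converges. The limit of $\Phi_t(q)$ lies in $Y_{\sigma'}$, contradicting the choice of $\sigma$. This proves the claim.

Thus some $q\in Y$ lies above $p=\sup\{x_s:s\ge0\}$, a point that does not depend on $y$. We have $p\ge\omega(x)$, and $\omega(x)$ contains $x_s$ for every real $s$. Moreover $p\ne x_{-1}$, since otherwise every coordinate of $x_s$ would be maximal at $s=-1$, forcing $F(x_{-1})=0$. So $\Phi_1(p)\gg x$. Choose $a$ with $x\ll a\ll\Phi_1(p)$. Then $\Phi_1(q)\gg a$, and (4) follows because $q$ is in the closure of the forward orbit of $y$.

*From (4) to a trap.* The set $\{t>0:\Phi_t(a)\gg a\}$ is open and closed under addition, and it is nonempty by (4). It contains an interval together with all its positive integer multiples, hence all large $t$. By monotonicity, the inequality in (4) therefore holds for all large $t$.

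Let $B$ be a ball with $\Lambda\subset\operatorname{int}B$, and put $Q=\{q\in B:q\ge a\}$. If $K\gg x$ is compact, then $\inf K\gg x$. For large $t$ we thus have $\Phi_t(K)\ge\Phi_t(\inf K)\gg a$ and $\Phi_t(K)\subset B$, so $\Phi_t(K)\subset Q$. □

*Stable equilibria.* The remaining assertions of the theorem depend only on the following facts. They are known [see Mierczyński (1994), Jiang (1991), and Propositions 3.6 and 3.7 of Benaïm and Hirsch (1999)], and we give direct proofs.

PROPOSITION 3.4.

(i) *A nonempty compact connected set $H\subset\mathscr E_{\rm stab}$ is a point or a simply ordered arc.*

(ii) *If $F$ is real analytic, every stable equilibrium is isolated in $\mathscr E$.*

(iii) *A stable equilibrium that is isolated in $\mathscr E$ is asymptotically stable.*

PROOF. Put $\ell(x)=\sum_i x_i$. Let $S$ be the set of nonisolated points $p$ of $\mathscr E$ such that $DF(p)v=0$ for some unit vector $v\ge0$. It is a closed subset of $\Lambda$. It contains every stable nonisolated equilibrium $p$: the matrix $DF(p)$ is singular and $s(DF(p))\le0$, so $s(DF(p))=0$ and Perron–Frobenius supplies $v$.

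For $p\in S$, Perron–Frobenius shows that $\ker DF(p)$ is a line spanned by a vector $v\gg0$. Apply the implicit function theorem to $m-1$ components of $F$ whose differentials at $p$ are independent. It shows that all equilibria near $p$ lie on a $C^1$ curve $\gamma:(-1,1)\to\mathbf R^m$ with $\gamma(0)=p$ and $\gamma'\gg0$. The curve is analytic if $F$ is.

(i) If $H$ is not a point, it has no isolated points, so $H\subset S$. Fix $p\in H$. The points of $H$ comparable with $p$ form a closed set. This set is also open in $H$: the curve $\gamma$ shows that it contains a neighborhood of $p$, and any other member $q$ satisfies $q\gg p$ or $q\ll p$ by strong monotonicity. So it equals $H$. Thus $H$ is simply ordered, and $\ell$ maps it homeomorphically onto a compact interval.

(ii) Suppose $S\ne\varnothing$, and let $p$ maximize $\ell$ on $S$. The zeros of the analytic map $F\circ\gamma$ accumulate at $0$, so $F\circ\gamma\equiv0$. Differentiating gives $DF(\gamma(s))\gamma'(s)=0$, whence $\gamma(s)\in S$. But $\ell(\gamma(s))>\ell(p)$ for $s>0$. Hence $S$ is empty.

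(iii) Let $V_0$ be a ball about the equilibrium $p$ containing no other equilibrium. Choose balls $V_2\subset V_1\subset V_0$ about $p$ such that forward orbits from $V_{j+1}$ stay in $V_j$ for $j=0,1$. For $y\in V_2$, the point $q=\sup\omega(y)$ lies in $V_1$. Invariance of $\omega(y)$ gives $\Phi_t(q)\ge\omega(y)$, that is, $\Phi_t(q)\ge q$, for all $t\ge0$. So the orbit of $q$ is nondecreasing and tends to an equilibrium in $V_0$, which must be $p$.

Thus $\omega(y)\le p$, and symmetrically $\omega(y)\ge p$. All orbits from $V_2$ therefore converge to $p$. They do so uniformly, since they lie between the orbits of $\inf V_2$ and $\sup V_2$. □

## 4. Proof of the main result.

The following theorem makes no use of the order. It is a form of the principle that small noise selects attractors [Ruelle (1981); Freidlin and Wentzell (1984); Kifer (1989)]. Its proof rests on the familiar balance of stationary flux across a cut [Kelly (1979)]. Benaïm and Hirsch apply this balance to an induced chain, whereas we apply it at deterministic times.

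THEOREM 4.1. *The support of $\mu$ does not meet the boundary of any trap.*

PROOF. Let $W$ be a trap and suppose $x\in\partial W\cap\operatorname{supp}\mu$. Replacing $Q$ by a compact neighborhood of it in $W$, we may assume that every compact $K\subset W$ satisfies $\Phi_t(K)\subset\operatorname{int}Q$ for all large $t$. Note that $x\notin Q$. By Proposition 3.2, the whole orbit of $x$ lies in $\operatorname{supp}\mu\subset\Lambda$.

*Leaving $Q$.* Choose $T>0$ such that the compact set $\{\Phi_t(q):q\in Q,\ T\le t\le T+1\}$ lies in $\operatorname{int}Q$, and put $n=\lceil T/\varepsilon\rceil$. By Lemma 3.1 there is $c>0$ such that

$$\mathbf P(X^\varepsilon_0\in Q,\ X^\varepsilon_n\notin Q)\le e^{-c/\varepsilon}$$

for small $\varepsilon$. For every $k\ge1$, stationarity then gives

$$\begin{aligned}
\mathbf P(X^\varepsilon_0\notin Q,\ X^\varepsilon_{kn}\in Q)&=\mathbf P(X^\varepsilon_0\in Q,\ X^\varepsilon_{kn}\notin Q)\\
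&\le\sum_{j=0}^{k-1}\mathbf P(X^\varepsilon_{jn}\in Q,\ X^\varepsilon_{(j+1)n}\notin Q)\le ke^{-c/\varepsilon}.
\end{aligned}\tag{5}$$

*Entering $Q$.* Take $U,r_0,C$ from Hypothesis 1.3(i). Fix $\tau>0$ so small that $C\tau<c/2$ and $x^*=\Phi_{-\tau}(x)\notin Q$. For $y,v\in\mathbf R^m$ define

$$h_y(t)=\begin{cases}\Phi_t(y)+tv,&0\le t\le\tau,\\ \Phi_{t-\tau}\big(\Phi_\tau(y)+\tau v\big),&t\ge\tau.\end{cases}$$

By continuity, if $(y,v)$ is close enough to $(x^*,0)$, then

$$h_y(t)\in U\quad\text{and}\quad\|h_y'(t)-F(h_y(t))\|\le r_0\qquad\text{for }0<t<\tau.\tag{6}$$

Since $x\in\partial W$, there are arbitrarily small $v$ with $x+\tau v\in W$. We can therefore fix $v$ and a ball $N$ about $x^*$, disjoint from $Q$, such that (6) holds for all $y\in N$ and the compact set $\Phi_\tau(N)+\tau v$ lies in $W$. Because $W$ is a trap, there is an integer $k\ge\tau/T$ such that $h_y(t)\in\operatorname{int}Q$ for all $y\in N$ and $t\ge kT$.

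The set

$$\mathscr O=\{h\in C_{kT+1}:h(t)\in\operatorname{int}Q\text{ for }kT\le t\le kT+1\}$$

is open and contains $h_y$ for every $y\in N$. These paths follow the flow after time $\tau$, so (6) gives $\mathscr L^-_{y,kT+1}(\mathscr O)\le C\tau<c/2$. For small $\varepsilon$ we have $kn\varepsilon\in[kT,kT+1]$, and (1) yields

$$\mathbf P_z(X^\varepsilon_{kn}\in Q)\ge\mathbf P_z(\overline X^\varepsilon\in\mathscr O)\ge e^{-c/(2\varepsilon)}\qquad\text{for all }z\in\Pi^{-1}(N).$$

Integrate over $\Pi^{-1}(N)$ with respect to $\nu^\varepsilon$ and compare with (5). The result is

$$\mu^\varepsilon(N)\le ke^{-c/(2\varepsilon)}.$$

Hence $\mu(\operatorname{int}N)\le\liminf\mu^\varepsilon(N)=0$, which contradicts $x^*\in\operatorname{supp}\mu$. □

PROOF OF THEOREM 1.4. A point lies on the boundary of both of its open orthants. By Proposition 3.3 and Theorem 4.1, every recurrent point of $\operatorname{supp}\mu$ is therefore a stable equilibrium. These points are dense in $\operatorname{supp}\mu$ by Proposition 3.2, so $F$ vanishes on $\operatorname{supp}\mu$. But then every point of $\operatorname{supp}\mu$ is recurrent, and hence is a stable equilibrium.

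The component $H$ is compact and connected, so assertion (i) follows from Proposition 3.4(i). If $\mathscr E$ is finite, each point of $H$ is isolated in $\mathscr E$. The same is true when $F$ is real analytic, by Proposition 3.4(ii). In either case $H$ is a single point, which is asymptotically stable by Proposition 3.4(iii). □
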